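\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[The Price of Non-Negative Weights]{The Price of Non-Negative Weights in Logit-Based IV Estimation}
\author{Claude}
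\date{Autonomous unpublished manuscript}

\begin{abstract}
Chetverikov, Hahn, Liao, and Sheng showed that their logit-based IV estimator converges to a convex combination of complier effects when certain regression functions are linear in a fixed number of controls. We extend the estimator and this guarantee to every convex symmetric class of regression functions and to any number of controls, and we determine what the guarantee costs. Let the instrument propensity score be an arbitrary function with values in $[q,1-q]$, and let $\kappa<2q(1-q)$. Under unrestricted heterogeneity, our estimator is as accurate, up to a constant, as the minimax estimator of a constant effect in an optimally designed experiment on the least informative $\kappa n$ of the $n$ units. Conditionally on the controls and instruments, no estimator has this property for any $\kappa>2q(1-q)$. In particular, the original estimator remains root-$n$ consistent and asymptotically normal with $\kappa n$ arbitrary controls when $\kappa<2q(1-q)$, and this threshold is sharp.
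\end{abstract}

\maketitle

\section{Introduction}

We consider instrumental variable (IV) estimation with a binary treatment, a binary instrument, and controls, and ask how much precision must be given up to obtain an estimate with a causal interpretation. \citet{BBMT22} showed that 2SLS generally lacks such an interpretation when effects are heterogeneous. \citet{CHLS23}, henceforth CHLS, proposed to instrument the treatment by the residual from a logit regression of the instrument on the controls. Their main result (Theorem 2.1 with Corollary 2.3) says that this estimator converges to a convex combination of complier effects, provided that a mixture of the two reduced-form regressions and the same mixture of the two first-stage regressions are linear. The result needs exact linearity and a fixed number of controls. A researcher who assumes a constant effect needs neither. It is therefore unclear whether non-negative weights remain affordable in richer models.

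We answer this question for all convex symmetric models. Our \emph{projected logit-based IV estimator} adds one step to the CHLS procedure. It adjusts the logit residuals, without reversing their signs, so that they are nearly orthogonal to a class $\F$ chosen by the researcher. If $\F$ consists of the linear functions, the step changes nothing. In general, we obtain a finite-sample version of the CHLS result in which $\F$ replaces the linear functions and the mixing weight may vary with the controls.

Our main result compares this estimator with the best that could be done if the effect were constant, compliance were perfect, and the researcher could choose the assignment. Suppose only that the instrument propensity score lies in $[q,1-q]$. For every $\kappa<2q(1-q)$, the error of our estimator is at most a constant times the minimax error in that easier problem on the least informative $\kappa n$ units. The constant does not depend on $\F$, on the number of controls, or on their distribution. Conversely, for $\kappa>2q(1-q)$ there are linear models in which the easier problem has error of order $n^{-1/2}$, while no estimator can determine even the sign of heterogeneous effects, conditionally on the controls and instruments. In this sense, non-negative weights cost a factor of exactly $1/(2q(1-q))$ in sample size.

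We give three further results. The first is a comparison with a random subsample that involves no constants at all. The second is asymptotic normality of the original CHLS estimator with any fraction of controls below $2q(1-q)$. The third shows that the projection preserves consistency under a correct logit model, and that for a rich $\F$ the probability limit is causal without any functional form assumption.

The paper belongs to the literature on the interpretation of IV estimands that began with \citet{IA94}. \citet{L21}, \citet{CCDDHNR18}, and \citet{GMS25} obtain causal estimands from consistent estimates of the propensity score, which our main result does not require. Apart from CHLS, the closest paper is \citet{AKK26}. They find optimal linear estimators of a constant effect over convex symmetric classes, and note in their Remark 2.1 that the implied weights may be negative under heterogeneity. \citet{KS26} deal with heterogeneity by bounding it. Sign-constrained balancing is itself not new. \citet{LMZ18} noted that logit residuals balance the controls exactly, \citet{K20} and \citet{HW21} balance general function classes, and \citet{TI21} use support vector machine weights, which are close relatives of ours. Our contribution is the sharp bound on the cost of the sign constraints.

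For linear classes, the question is tied to separation in binary regression. \citet{C65} found the threshold $1/2$ for fair signs, and \citet{CS20} found the threshold for Gaussian controls under a correct logit model. Our bound for subspaces is in substance a probabilistic form of a theorem of \citet{W06} on hyperplane arrangements. We carry it over to arbitrary convex symmetric sets, without loss in the threshold, using the ellipsoids of \citet{P89} and a counting argument of \citet{MV03}.

Section \ref{sec:est} defines the estimator and establishes its causal interpretation. Section \ref{sec:price} contains the main result and its converse. Section \ref{sec:asy} gives limit distributions. Regularity conditions and proofs are collected in the Appendix.

\section{Projected Logit-Based IV Estimator}\label{sec:est}

In this section, we define the estimator and bound its distance from a convex combination of complier effects. We observe a random sample $(Y_i,T_i,X_i,Z_i)$, $i=1,\dots,n$, from the model
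\[
Y=Y(T),\qquad T=T(Z),
\]
where the treatment $T$ and the instrument $Z$ take values in $\{0,1\}$, and the controls $X\in\mathcal X\subset\R^p$ include the constant one. We maintain the two usual conditions.

\begin{assumption}\label{as:ind}
$Z$ is independent of $(Y(0),Y(1),T(0),T(1))$ given $X$.
\end{assumption}

\begin{assumption}\label{as:mon}
$T(1)\ge T(0)$ almost surely.
\end{assumption}

Let $\pi(x)=\E[Z|X=x]$ be the propensity score. The share of compliers and their average effect are
\[
\omega_{CP}(x)=\PP(T(1)>T(0)|X=x),\qquad
\Delta_{CP}(x)=\E[Y(1)-Y(0)|T(1)>T(0),X=x].
\]
The reduced-form and first-stage regressions are
\[
\mu^Y_z(x)=\E[Y(T(z))|X=x],\qquad \mu^T_z(x)=\E[T(z)|X=x],\qquad z\in\{0,1\}.
\]
Let $\LL$ be the class of functions $x\mapsto x^\top\gamma$. Throughout, $\F$ is a non-empty convex class of functions on $\mathcal X$ with $\F=-\F$ and $\F+\LL=\F$. A typical choice is $\F=\LL+\F_0$, where $\F_0$ is a H\"older ball, the unit ball of a reproducing kernel Hilbert space (RKHS), or the set of linear combinations of further controls with coefficients in an $\ell_1$ ball.

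\begin{assumption}\label{as:F}
There are a measurable function $s\colon\mathcal X\to[0,1]$ and a number $M\ge1$ such that
\[
f_Y=s\mu_0^Y+(1-s)\mu_1^Y\quad\text{and}\quad f_T=s\mu_0^T+(1-s)\mu_1^T
\]
belong to $M\F$.
\end{assumption}

Assumption 2.5 of CHLS is the case in which $\F=\LL$ and $s$ is constant. Neither $s$ nor $M$ has to be known, and the functional form of $\Delta_{CP}$ is unrestricted. With bounded controls and a H\"older ball $\F_0$, the assumption allows $f_T$ to be of logit or probit form with unknown $s$, a case that CHLS leave open in their Section 3.

Write $\bX=(X_1,\dots,X_n)$, $\bZ=(Z_1,\dots,Z_n)$, $\eps_i=2Z_i-1$, and $\Lambda(t)=1/(1+\exp(-t))$. Let
\[
\CC=\{a\in\R^n:\eps_ia_i\ge0\text{ for all }i\}
\]
be the cone of instruments whose signs agree with $\bZ$. For $a\in\R^n$, define
\[
B(a)=\sup_{f\in\F}\sum_{i=1}^na_if(X_i),\qquad N(a)=\big(\|a\|_2^2+B(a)^2\big)^{1/2}.
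\]
The imbalance $B(a)$ is infinite unless $\sum_ia_iX_i=0$.

\begin{algorithm}[Projected Logit-Based IV Estimator]\label{alg}
The estimator is computed as follows.
\begin{enumerate}
\item Fit a logit model for $Z$ given $X$ by maximum likelihood and form the residuals $e_i=Z_i-\Lambda(X_i^\top\widehat\theta)$.\footnote{If the maximum is not attained, $e$ is the limit of the residuals along a maximizing sequence. Appendix \ref{app:2} shows that this limit exists and is unique.}
\item Solve the convex program
\[
\widehat a=\arg\min_{a\in\CC}\ \big\{\|a-e\|_2^2+B(a)^2\big\}.
\]
\item Return $\widehat\beta=\sum_{i=1}^n\widehat a_iY_i\big/\sum_{i=1}^n\widehat a_iT_i$.
\end{enumerate}
\end{algorithm}

For RKHS and $\ell_1$ balls, Step 2 is a quadratic program. For $\F=\LL$, we have $e\in\CC$ and $B(e)=0$, so that $\widehat a=e$ and $\widehat\beta$ is the CHLS estimator.

To describe what $\widehat\beta$ estimates, let $\lambda_i=s(X_i)Z_i+(1-s(X_i))(1-Z_i)$ and
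\begin{equation}\label{eq:target}
\beta_n=\frac{\sum_i|\widehat a_i|\lambda_i\omega_{CP}(X_i)\Delta_{CP}(X_i)}{\sum_i|\widehat a_i|\lambda_i\omega_{CP}(X_i)}.
\end{equation}
This is a convex combination of complier effects, with weights that depend on the sample through $(\bX,\bZ)$ only. Define also
\[
\widehat\rho=\frac{2N(\widehat a)}{\|\widehat a\|_1},\qquad
D=\frac{2\sum_i|\widehat a_i|\lambda_i\omega_{CP}(X_i)}{\|\widehat a\|_1},
\]
with $\widehat\rho=\infty$ and $D=0$ if $\widehat a=0$. The number $\widehat\rho$ is observable, and $D$ measures the strength of the first stage.

\begin{theorem}\label{thm:rep}
Let Assumptions \ref{as:ind}--\ref{as:F} and the regularity condition \ref{as:r1} hold. On the event $D>0$, for every $u>0$,
\[
\PP\big(|\widehat\beta-\beta_n|>u\,\big|\,\bX,\bZ\big)\le\frac{4M^2\widehat\rho^{\,2}}{D^2}\Big(1+\frac{(1+|\beta_n|)^2}{u^2}\Big).
\]
Moreover, $D\ge(1-\sup s+\inf s)\inf\omega_{CP}$ whenever $\widehat a\neq0$.
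\end{theorem}

The weights in \eqref{eq:target} generalize those of CHLS. For any function $h$ with values in $[0,1]$,
\begin{equation}\label{eq:popw}
\E\big[|Z_i-h(X_i)|\lambda_i\,\big|\,X_i\big]=\big(s\pi+(1-s)h-h\pi\big)(X_i),
\end{equation}
and taking $h$ to be the population logit fit gives the weights in their Corollary 2.3.

Theorem \ref{thm:rep} is informative only when $\widehat\rho$ is small. This is not automatic, because $\CC$ is one of $2^n$ orthants and need not contain any well-balanced vector. The next section determines when it does.

\begin{remark}
By \eqref{eq:second} in the Appendix and Markov's inequality, on the event $D>0$ the set
\[
\Big\{b:\Big|\sum_i\widehat a_i(Y_i-bT_i)\Big|\le\alpha^{-1/2}M(1+|b|)N(\widehat a)\Big\}
\]
contains $\beta_n$ with conditional probability at least $1-\alpha$. This requires a value for $M$ but holds however weak the instrument is. \qed
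\end{remark}

\section{The Price of Non-Negative Weights}\label{sec:price}

In this section, we compare $\widehat\rho$ with the accuracy attainable when the effect is constant. Fix $\bX$ and a set of units $I\subset\{1,\dots,n\}$. Imagine that an experimenter chooses an assignment $z\in\{0,1\}^I$, everybody complies, and the outcomes are
\[
Y_i=\tau z_i+f(X_i)+\nu_i,\qquad i\in I,
\]
with $f\in\F$ and independent standard normal errors $\nu_i$. Define
\begin{equation}\label{eq:R}
R(I)=\min_{z}\ \inf_{\widehat\tau}\ \sup_{\tau\in\R,\,f\in\F}\big(\E[(\widehat\tau-\tau)^2]\big)^{1/2},\qquad R_m=\max_{|I|=m}R(I),
\end{equation}
where the infimum is over all estimators. Thus $R_m$ is the error that an optimal experiment can guarantee on any $m$ of the $n$ units. About the actual instrument we assume only overlap.

\begin{assumption}\label{as:q}
For some $q\in(0,1/2]$, we have $q\le\pi(X)\le1-q$ almost surely.
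\end{assumption}

The propensity score need not be smooth or estimable, and Algorithm \ref{alg} does not use $q$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:q} hold, let $0<\kappa<2q(1-q)$, and put $m=\lceil\kappa n\rceil$. There are constants $C,c>0$, depending only on $q$ and $\kappa$, and an event $\Omega_n$ determined by $(\bX,\bZ)$, such that $\PP(\Omega_n|\bX)\ge1-C\exp(-cn)$ and
\[
\widehat\rho\le C R_m\quad\text{on }\Omega_n.
\]
\end{theorem}

Since the constants do not depend on $\F$, $p$, or $\bX$, all three may change with $n$. Together with Theorem \ref{thm:rep}, the result bounds the estimation error.

\begin{corollary}\label{cor:err}
In the setting of Theorem \ref{thm:main}, let Assumptions \ref{as:ind}--\ref{as:F} and the regularity condition \ref{as:r2} hold. On $\Omega_n\cap\{R_m<\infty\}$, for every $u>0$,
\[
\PP\Big(\frac{|\widehat\beta-\beta_n|}{1+|\beta_n|}>uR_m\,\Big|\,\bX,\bZ\Big)\le\frac{4C^2M^2}{c_0^4}\big(u^{-2}+R_m^2\big).
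\]
\end{corollary}

Any bound on $R_m$ for constant effects therefore carries over to heterogeneous effects. To illustrate, let $\F=\LL+\F_0$ with $\F_0$ convex and symmetric, and let
\[
G=\E\Big[\sup_{f\in\F_0}\sum_{i=1}^n\nu_if(X_i)\,\Big|\,\bX\Big].
\]

\begin{corollary}\label{cor:many}
Let Assumptions \ref{as:ind}--\ref{as:F} and \ref{as:q} and the regularity condition \ref{as:r2} hold along a sequence of models with $\limsup p/n<2q(1-q)$ and $G=o_p(n)$. Then
\[
\frac{|\widehat\beta-\beta_n|}{1+|\beta_n|}=O_p\Big(\frac1{\sqrt n}+\frac Gn\Big).
\]
\end{corollary}

For $\F_0=\{0\}$, this says that the unmodified CHLS estimator keeps its causal interpretation and the root-$n$ rate when the number of controls is proportional to $n$. No condition is placed on their distribution, on leverage, or on the size of their coefficients. The rate is still root-$n$ if $\F_0$ is the unit ball of an RKHS with a bounded kernel, or a H\"older ball of order above $d/2$ on $[0,1]^d$, because then $G=O(\sqrt n)$. For $J$ further controls bounded by one, with coefficients in the unit $\ell_1$ ball, $G\le\sqrt{2n\log(2J)}$.

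We next show that the fraction $2q(1-q)$ cannot be raised by using another estimator.

\begin{theorem}\label{thm:low}
Let $q\in(0,1/2]$ and $2q(1-q)<\kappa_0<\kappa<1$. Take $p=\lceil\kappa_0n\rceil$, $X=(1,W,\dots,W^{p-1})^\top$ with $W$ uniform on $[0,1]$, $\pi\equiv q$, and $\F=\LL$. Then $R_{\lceil\kappa n\rceil}=O(n^{-1/2})$. However, with probability tending to one, $(\bX,\bZ)$ is such that there are two specifications of the potential outcomes and treatments for which:
\begin{enumerate}
\item Assumptions \ref{as:ind}--\ref{as:F} and \ref{as:r2} hold, with $s\equiv1/2$ and $M=c_0=1$;
\item $\Delta_{CP}\ge1$ everywhere under the first and $\Delta_{CP}\le-1$ everywhere under the second;
\item the conditional distribution of the data given this $(\bX,\bZ)$ is the same.
\end{enumerate}
Hence, for every estimator $\widetilde\beta$, under one of the two specifications there is conditional probability at least $1/2$ that $|\widetilde\beta-b|\ge(1+|b|)/2$ for all convex combinations $b$ of complier effects.
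\end{theorem}

Thus the threshold in Corollaries \ref{cor:err} and \ref{cor:many} is sharp for every $q$, and so is the threshold in Theorem \ref{thm:main}, from which they follow.

\begin{remark}
As in \citet{AKK26}, risks here are conditional: the worst case is taken after $(\bX,\bZ)$ is realized. This applies to both Corollary \ref{cor:err} and Theorem \ref{thm:low}, and neither of them bounds the size of the effects. We do not claim that $2q(1-q)$ is the threshold for the unconditional minimax risk. The constant $C$ that our proof delivers is large, so in applications one should compute $\widehat\rho$ directly. \qed
\end{remark}

The benchmark $R_m$ refers to the least informative subsample. A random subsample can be more informative, for example because it contains pairs of very similar units. Our next result uses this more demanding benchmark and a smaller fraction of the units. Let $\rho(I)$ be defined as $R(I)$ in \eqref{eq:R}, with the infimum restricted to estimators that are linear in the outcomes.\footnote{Little is lost by this restriction. By \citet{D94}, the minimax mean squared error of affine estimators of a linear functional in a convex Gaussian model is at most $1.25$ times that of all estimators. We do not use this fact.}

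\begin{theorem}\label{thm:thin}
Run Algorithm \ref{alg} with $\widehat\theta=0$. Given $\bX$, let $I$ contain each unit $i$ independently with probability $\min\{\pi(X_i),1-\pi(X_i)\}$. Then, for every $n$ and every $t>0$,
\[
\PP(\widehat\rho>t\,|\,\bX)\le\PP(\rho(I)>t\,|\,\bX).
\]
\end{theorem}

This theorem needs no overlap condition. For $\pi\equiv1/2$, it says that the sign constraints cost no more than discarding each unit with probability one half, which is the sharp fraction in that case.

\section{Asymptotic Distribution Theory}\label{sec:asy}

In this section, we derive two limit distributions. The first concerns the original CHLS estimator with many controls. Let $v(x,z,b)=\Var(Y-bT|X=x,Z=z)$.

\begin{theorem}\label{thm:clt}
Let $\F=\LL$. Let Assumptions \ref{as:ind}--\ref{as:F} and \ref{as:q} and the regularity condition \ref{as:r3} hold along a sequence of models with $\limsup p/n<2q(1-q)$. Then
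\[
\frac{\sum_ie_iT_i}{\big(\sum_ie_i^2v(X_i,Z_i,\beta_n)\big)^{1/2}}\,(\widehat\beta-\beta_n)\to_dN(0,1).
\]
\end{theorem}

The second concerns a fixed distribution and a nonlinear class. CHLS show in their Corollary 2.4 that, if the logit model is correct, their estimator converges to
\[
\beta_0=\frac{\E[\pi(X)(1-\pi(X))\omega_{CP}(X)\Delta_{CP}(X)]}{\E[\pi(X)(1-\pi(X))\omega_{CP}(X)]}
\]
whatever the outcome regressions are. The projection keeps this property and weakens its hypothesis. Let $\theta_0$ be the probability limit of $\widehat\theta$ and let $P_X$ be the distribution of $X$.

\begin{theorem}\label{thm:plim}
Let Assumptions \ref{as:ind} and \ref{as:mon} and the regularity condition \ref{as:r4} hold. Suppose that $x\mapsto\pi(x)-\Lambda(x^\top\theta_0)$ lies in the $L^2(P_X)$ closure of the linear span of $\F$. Then $\widehat\beta\to_p\beta_0$. If Assumptions \ref{as:F} and \ref{as:r1} also hold, then $\beta_n\to_p\beta_0$ and
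\[
\sqrt n(\widehat\beta-\beta_n)\to_dN\bigg(0,\ \frac{\E[(Z-\pi(X))^2v(X,Z,\beta_0)]}{\big(\E[\pi(X)(1-\pi(X))\omega_{CP}(X)]\big)^2}\bigg).
\]
\end{theorem}

The closure condition holds when the logit model is correct. It holds for every propensity score when the span of $\F$ is dense, for instance when the non-constant controls lie in $[0,1]^d$ and $\F_0$ is a H\"older ball of order above $d/2$. In that case the probability limit is causal with no functional form assumption, and Assumption \ref{as:F} is needed only for the rate. Note that both normal limits are centered at $\beta_n$. We claim no rate for $\beta_n-\beta_0$.

\appendix

\section{Regularity Conditions}

Throughout, $Y(0)$ and $Y(1)$ are integrable. To avoid measurability issues, we assume that $\F$ consists of measurable functions and has a countable subset whose restrictions to any finite set are dense in those of $\F$. The ratios $\widehat\beta$ and $\beta_n$ may be defined arbitrarily when their denominators vanish. Along sequences of models, $q$, $M$, and $c_0$ do not depend on $n$.

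\begin{assumption}\label{as:r1}
$\Var(Y|X,Z)\le M^2$ almost surely, where $M$ is as in Assumption \ref{as:F}.
\end{assumption}

\begin{assumption}\label{as:r2}
Assumption \ref{as:r1} holds, and for some $c_0>0$ we have $\inf\omega_{CP}\ge c_0$ and $\sup s-\inf s\le1-c_0$.
\end{assumption}

\begin{assumption}\label{as:r3}
Assumption \ref{as:r2} holds and, almost surely, (i) $|\Delta_{CP}(X)|\le M$, (ii) $v(X,Z,b)\ge c_0$ for all $|b|\le M$, and (iii) $\E[|Y-\E[Y|X,Z]|^3|X,Z]\le M^3$.
\end{assumption}

\begin{assumption}\label{as:r4}
The distribution of the data and the class $\F=\LL+\F_0$ are fixed, and (i) $\F_0$ can be covered by $\exp(o(t^{-2}))$ balls of radius $t$ in the supremum norm as $t\to0$, (ii) $\E[Y(0)^2+Y(1)^2+\|X\|_2^2]<\infty$, (iii) $\widehat\theta$ exists with probability tending to one and $\widehat\theta\to_p\theta_0$, and (iv) $\E[\pi(X)(1-\pi(X))\omega_{CP}(X)]>0$.
\end{assumption}

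\section{Proofs for Section \ref{sec:est}}\label{app:2}

We first record some properties of Algorithm \ref{alg}. The negative log-likelihood in Step 1 is $\phi(X_1^\top\theta,\dots,X_n^\top\theta)$, where $\phi(u)=\sum_i\log(1+\exp(-\eps_iu_i))$, and the residual vector is $-\nabla\phi$. Since $\phi$ is convex with a $1/4$-Lipschitz gradient,
\[
\phi(u)+\phi(u')-2\phi((u+u')/2)\ge\|\nabla\phi(u)-\nabla\phi(u')\|_2^2 .
\]
Hence the residuals converge to the same limit $e$ along all maximizing sequences. The score is Lipschitz in $\theta$, so it tends to zero along such sequences. Therefore $e\in\CC$, $|e_i|\le1$, and $\sum_ie_iX_i=0$.

The objective in Step 2 is strictly convex, coercive, lower semicontinuous, and finite at zero, so it has a unique minimizer. It equals $N(a)^2-2a^\top e+\|e\|_2^2$. Let
\[
\Gamma=\sup\{a^\top e/N(a):a\in\CC,\ 0<N(a)<\infty\},
\]
with $\Gamma=0$ if the set is empty. Minimizing along each ray of $\CC$ shows that $N(\widehat a)=\Gamma$ and $\widehat a^\top e=\Gamma^2$. As $\widehat a^\top e\le\|\widehat a\|_1$, we have
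\begin{equation}\label{eq:Gamma}
N(\widehat a)=\Gamma\quad\text{and}\quad\widehat\rho\le2/\Gamma .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Assumption \ref{as:mon} gives $\mu^T_1-\mu^T_0=\omega_{CP}$ and $\mu^Y_1-\mu^Y_0=\omega_{CP}\Delta_{CP}$. By Assumption \ref{as:ind}, $\E[Y|X,Z]=\mu^Y_Z(X)$ and $\E[T|X,Z]=\mu^T_Z(X)$. Therefore
\begin{equation}\label{eq:dec}
\begin{aligned}
Y_i&=f_Y(X_i)+\eps_i\lambda_i\omega_{CP}(X_i)\Delta_{CP}(X_i)+U_i,\\
T_i&=f_T(X_i)+\eps_i\lambda_i\omega_{CP}(X_i)+V_i .
\end{aligned}
\end{equation}
Given $(\bX,\bZ)$, the pairs $(U_i,V_i)$ are independent, and each component has mean zero and variance at most $M^2$.

Put $a=2\widehat a/\|\widehat a\|_1$, so that $N(a)=\widehat\rho$. Since $a_i\eps_i=|a_i|$, we have $\sum_ia_iY_i=D\beta_n+E_Y$ and $\sum_ia_iT_i=D+E_T$, where
\[
E_Y=\sum_ia_i(f_Y(X_i)+U_i),\qquad E_T=\sum_ia_i(f_T(X_i)+V_i).
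\]
Each has conditional mean at most $MB(a)$ in absolute value and conditional variance at most $M^2\|a\|_2^2$. Hence
\begin{equation}\label{eq:second}
\E[E_T^2|\bX,\bZ]\le M^2\widehat\rho^{\,2},\qquad
\E[(E_Y-\beta_nE_T)^2|\bX,\bZ]\le M^2(1+|\beta_n|)^2\widehat\rho^{\,2}.
\end{equation}
Now $\widehat\beta-\beta_n=(E_Y-\beta_nE_T)/(D+E_T)$. This is at most $u$ in absolute value if $|E_T|\le D/2$ and $|E_Y-\beta_nE_T|\le uD/2$, so Markov's inequality gives the first claim.

Since $B(a)<\infty$ and $\F$ contains the constants, $\sum_ia_i=0$. The numbers $|a_i|$ therefore sum to one within each instrument group, and $\sum_i|a_i|\lambda_i\ge\inf s+1-\sup s$. This gives the second claim.
\end{proof}

\section{Proofs for Section \ref{sec:price}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $\bX$. There is nothing to prove if $R_m=\infty$, so let $t=R_m<\infty$. Define the convex symmetric set
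\[
K=\{(f(X_1),\dots,f(X_n)):f\in\F\}.
\]

\emph{Step 1: consequences of the benchmark.} Even if $f=0$ is known, estimating $\tau$ in \eqref{eq:R} amounts to estimating a normal mean from at most $n$ observations. Hence $t\ge n^{-1/2}$.

Suppose that the projection of $K$ on a set $I$ of $m$ coordinates contained $[-t,t]^I$. Constants can be added to members of $\F$, so for each assignment $z$ there would be $f\in\F$ with $f(X_i)=-2tz_i$ on $I$. The parameters $(2t,f)$ and $(-2t,-f)$ would then generate the same data, giving $R(I)\ge2t>R_m$. So no such $I$ exists.

\emph{Step 2: a balanced vector in $\CC$.} By Step 1, Lemma \ref{lem:margin} applies to $K$. Let $\Omega_n$ be the event and $\delta,C_1$ the constants given there, and work on $\Omega_n$. Let
\[
\mathcal W=\Big\{w\in\R^n:0\le w_i\le\frac1{\delta n},\ \sum_iw_i=1\Big\}.
\]
For each $f\in K$, the uniform distribution on $\{i:\eps_if_i\le C_1t\}$ belongs to $\mathcal W$. The set $\mathcal W$ is compact and convex, so the minimax theorem gives
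\[
\min_{w\in\mathcal W}\sup_{f\in K}\sum_iw_i\eps_if_i=\sup_{f\in K}\min_{w\in\mathcal W}\sum_iw_i\eps_if_i\le C_1t .
\]
Take a minimizer $w$ and put $a_i=\eps_iw_i$. Then $a\in\CC$, $B(a)\le C_1t$, and $\|a\|_2^2\le1/(\delta n)\le t^2/\delta$. Thus $N(a)\le C_2t$ with $C_2=(C_1^2+1/\delta)^{1/2}$.

\emph{Step 3: this vector is aligned with the logit residuals.} Take any $\theta$ whose likelihood is at least that of $\theta=0$, and put $u_i=\eps_iX_i^\top\theta$. Write $u_i^+$ and $u_i^-$ for the positive and negative parts. Then
\[
\sum_iu_i^-\le\sum_i\log(1+\exp(-u_i))\le n\log2 .
\]
Since $B(a)<\infty$, we have $\sum_iw_iu_i=\theta^\top\sum_ia_iX_i=0$. Hence $\sum_iw_iu_i^+=\sum_iw_iu_i^-\le(\log2)/\delta$. By Jensen's inequality,
\[
\sum_ia_i(Z_i-\Lambda(X_i^\top\theta))=\sum_iw_i\Lambda(-u_i)\ge\frac12\sum_iw_i\exp(-u_i^+)\ge2^{-1-1/\delta}.
\]
Passing to the limit along a maximizing sequence gives $a^\top e\ge2^{-1-1/\delta}$. Therefore
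\begin{equation}\label{eq:Glow}
\Gamma\ge\frac{2^{-1-1/\delta}}{C_2R_m}\quad\text{on }\Omega_n,
\end{equation}
and the theorem follows from \eqref{eq:Gamma}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:err}]
On the stated event, $\widehat\rho\le CR_m<\infty$. Hence $\widehat a\ne0$ and $D\ge c_0^2$. Apply Theorem \ref{thm:rep} with $u(1+|\beta_n|)R_m$ in place of $u$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:many}]
We first derive a formula for $\rho(I)$ that is valid for every $\F$. In the experiment of Section \ref{sec:price}, the estimator $\sum_{i\in I}a_iY_i$ has worst-case root mean squared error $N(a)$ if $\sum_ia_iz_i=1$, and infinite error otherwise. If $N(a)<\infty$, then $\sum_ia_i=0$, so $\max_z\sum_ia_iz_i=\|a\|_1/2$. By homogeneity,
\begin{equation}\label{eq:rho}
R(I)\le\rho(I)=\inf\{2N(a)/\|a\|_1:a\ne0,\ a_i=0\text{ for }i\notin I\}.
\end{equation}

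Let $|I|=m>p$ and $G<\infty$. Let $\Pi$ be the orthogonal projection on the space of vectors that vanish outside $I$ and satisfy $\sum_ia_iX_i=0$. Its trace is at least $m-p$. Take $a=\Pi\nu$, with $\nu$ standard normal in $\R^n$, and average over $\nu$. We have $\E|a_i|\ge\frac23\Pi_{ii}^{1/2}\ge\frac23\Pi_{ii}$ and $\E\|a\|_2\le\sqrt n$. Since $\Pi\nu=\E[\nu|\Pi\nu]$, Jensen's inequality gives $\E B(a)\le G$. Taking expectations in $\rho(I)\|a\|_1\le2\|a\|_2+2B(a)$ yields
\begin{equation}\label{eq:Rm}
R_m\le\frac{3(\sqrt n+G)}{m-p}.
\end{equation}
Choose $\kappa$ strictly between $\limsup p/n$ and $2q(1-q)$ and apply Corollary \ref{cor:err}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
The bound on $R_{\lceil\kappa n\rceil}$ is \eqref{eq:Rm} with $G=0$.

Order the units by $W_i$. The signs $\eps_i$ remain independent and identically distributed. The number of sign changes between neighbors has mean $2q(1-q)(n-1)$ and variance $O(n)$, so it is at most $p-1$ with probability tending to one. On this event, take a polynomial with one simple root between each pair of neighbors with different signs and no other roots. A suitable multiple is a function $g\in\LL$ with $\eps_ig(X_i)\ge1$ for all $i$.

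Let $T(z)=z$ and define the two specifications by
\[
Y(t)=\pm\big((2t-1)\max\{|g(X)|,1\}-g(X)\big),\qquad t\in\{0,1\}.
\]
With $s\equiv1/2$, we have $f_Y=\mp g$, $f_T=1/2$, $\omega_{CP}=1$, and $\Delta_{CP}=\pm2\max\{|g|,1\}$. This proves (1) and (2). Under both specifications, $T_i=Z_i$ and $Y_i=0$ for every $i$, which proves (3). Finally, one of the events $\widetilde\beta\le0$ and $\widetilde\beta\ge0$ has conditional probability at least $1/2$. On that event, under the specification whose effects have the opposite sign, $|\widetilde\beta-b|\ge|b|\ge(1+|b|)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
We replace one coordinate at a time, as \citet{M81} did to compare random orientations with percolation; see \citet{KM13} for the connection with shattering.

With $\widehat\theta=0$, we have $a^\top e=\|a\|_1/2$ on $\CC$. Hence $\widehat\rho=1/\Gamma$, which is the infimum of $2N(a)/\|a\|_1$ over non-zero $a\in\CC$. Let $\mathcal A=\{a:\|a\|_1=2,\ N(a)\le t\}$. By compactness and lower semicontinuity, $\widehat\rho\le t$ if and only if $\mathcal A$ meets $\CC$. By \eqref{eq:rho}, $\rho(I)\le t$ if and only if some $a\in\mathcal A$ vanishes outside $I$.

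Condition on $\bX$, take $I$ independent of $\bZ$, and let $q_j=\PP(j\in I)$. For $0\le j\le n$, let $A_j$ be the event that some $a\in\mathcal A$ has $\eps_ia_i\ge0$ for all $i\le j$ and $a_i=0$ for all $i>j$ outside $I$. Then $A_0=\{\rho(I)\le t\}$ and $A_n=\{\widehat\rho\le t\}$.

Fix $j\ge1$ and condition on all variables with index other than $j$. Let $\mathcal A'$ consist of the vectors in $\mathcal A$ that satisfy the constraints at all $i\ne j$, which are the same for $A_{j-1}$ and $A_j$. If $\mathcal A'$ is empty, neither event occurs. If it contains a vector with $a_j=0$, both occur. Otherwise $A_{j-1}$ occurs exactly when $j\in I$, which has probability $q_j$. In the same case, $A_j$ occurs whenever $\eps_j$ is the sign of $a_j$ for a fixed $a\in\mathcal A'$, which has probability at least $q_j$. Thus $\PP(A_{j-1})\le\PP(A_j)$ for every $j$.
\end{proof}

\section{Proofs for Section \ref{sec:asy}}

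\begin{proof}[Proof of Theorem \ref{thm:clt}]
Here $\widehat a=e$ and $N(e)=\|e\|_2$. By \eqref{eq:Gamma}, \eqref{eq:Glow}, and \eqref{eq:Rm}, there is $c'>0$ such that $\|e\|_2\ge c'\sqrt n$ and $\widehat\rho\le2/(c'\sqrt n)$ with probability tending to one. Since then $D\ge c_0^2$, \eqref{eq:second} shows that $\sum_ie_iT_i>0$ with probability tending to one. On these events, \eqref{eq:dec} and $\sum_ie_iX_i=0$ give
\[
(\widehat\beta-\beta_n)\sum_ie_iT_i=\sum_ie_i(U_i-\beta_nV_i).
\]
Given $(\bX,\bZ)$, the summands on the right are independent and centered, with variances $e_i^2v(X_i,Z_i,\beta_n)\ge c_0e_i^2$. The Lyapunov ratio is at most a constant times $\sum_i|e_i|^3/\|e\|_2^3\le1/\|e\|_2$. The claim follows from the Berry--Esseen theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plim}]
Let $\pi_i=\pi(X_i)$, $a_i^*=Z_i-\pi_i$, and $Q(a)=(\|a-a^*\|_2^2+B(a)^2)^{1/2}$. We first show that $Q(\widehat a)=o_p(\sqrt n)$, by a duality argument in the spirit of \citet{HW21}.

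\emph{Step 1: some $\widetilde a\in\CC$ has $Q(\widetilde a)=o_p(\sqrt n)$.} Let $\widetilde a$ minimize $\|a-a^*\|_2^2/2+\sqrt nB(a)$ over the vectors $a=\bZ-h$ with $h\in[0,1]^n$, all of which lie in $\CC$. With $K$ as in the proof of Theorem \ref{thm:main}, the minimax theorem shows that the minimum equals
\[
\sup_{g\in\sqrt nK}\ \min_{h\in[0,1]^n}\sum_i\Big(\frac{(h_i-\pi_i)^2}2+(Z_i-h_i)g_i\Big).
\]
Let $u_i(g)$ be the point of $[-\pi_i,1-\pi_i]$ nearest to $g_i$, and take $h_i=\pi_i+u_i(g)$. If $g_i>u_i(g)$ then $h_i=1$, and if $g_i<u_i(g)$ then $h_i=0$. In all cases $(Z_i-h_i)g_i\le(Z_i-h_i)u_i(g)$. The minimum is therefore at most $\sup_g\sum_ia_i^*u_i(g)$.

Fix $\eta\in(0,1)$ and condition on $\bX$. The class $\sqrt n\F_0$ has an $\eta$-net of size $\exp(o(n))$ in the supremum norm. For a net point $g^0$, consider the vector $u((g^0(X_i)+X_i^\top\gamma)_{i\le n})$ rounded down to multiples of $\eta$. It is determined by the signs of $O(n/\eta)$ affine functions of $\gamma\in\R^p$, so it takes polynomially many values. Thus the vectors $u(g)$ have a $2\eta$-net in the maximum norm, of size $\exp(o(n))$ and with entries bounded by two. Hoeffding's inequality and a union bound give $\sup_g\sum_ia_i^*u_i(g)\le2\eta n+o_p(n)$. As $\eta$ is arbitrary, the minimum is $o_p(n)$, and so $Q(\widetilde a)=o_p(\sqrt n)$.

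\emph{Step 2: comparison with $\widehat a$.} Let $r=e-a^*$, so that $r_i=\pi_i-\Lambda(X_i^\top\widehat\theta)$. The span of $\F$ is $\bigcup_{L>0}L\F$. Fix $\eta>0$. By the closure condition, the law of large numbers, and $\widehat\theta\to_p\theta_0$, there are $L$ and $g\in L\F$ such that $\sum_i(r_i-g(X_i))^2\le\eta^2n$ with probability tending to one. On this event, the optimality of $\widehat a$ gives
\[
Q(\widehat a)^2-Q(\widetilde a)^2\le2(\widehat a-\widetilde a)^\top r\le2(L+\eta\sqrt n)\big(Q(\widehat a)+Q(\widetilde a)\big).
\]
Hence $Q(\widehat a)\le Q(\widetilde a)+2L+2\eta\sqrt n$. As $\eta$ is arbitrary, $Q(\widehat a)=o_p(\sqrt n)$.

\emph{Step 3: limits.} By the Cauchy--Schwarz inequality and the law of large numbers,
\[
\frac1n\sum_i\widehat a_iY_i\to_p\E[(Z-\pi(X))Y]=\E[\pi(X)(1-\pi(X))\omega_{CP}(X)\Delta_{CP}(X)].
\]
In the same way, $n^{-1}\sum_i\widehat a_iT_i\to_p\E[\pi(X)(1-\pi(X))\omega_{CP}(X)]$. So $\widehat\beta\to_p\beta_0$. The same argument and \eqref{eq:popw} with $h=\pi$ give $\beta_n\to_p\beta_0$. By \eqref{eq:dec},
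\[
\sum_i\widehat a_i(Y_i-\beta_nT_i)=\sum_i\widehat a_i(f_Y-\beta_nf_T)(X_i)+\sum_i\widehat a_i(U_i-\beta_nV_i).
\]
The first sum on the right is bounded by $M(1+|\beta_n|)B(\widehat a)=o_p(\sqrt n)$. The sums $\sum_i(\widehat a_i-a_i^*)U_i$ and $\sum_i(\widehat a_i-a_i^*)V_i$ are conditionally centered, with conditional variances at most $M^2Q(\widehat a)^2=o_p(n)$. The right side therefore equals $\sum_ia_i^*(U_i-\beta_0V_i)+o_p(\sqrt n)$. The central limit theorem and Slutsky's lemma complete the proof.
\end{proof}

\section{Auxiliary Lemmas}

In this appendix, $q\in(0,1/2]$ and $\eps_1,\dots,\eps_n$ are independent random signs, each taking both values with probability at least $q$. We write $B_2$ for the Euclidean unit ball.

The first lemma is where the constant $2q(1-q)$ arises. Its proof counts vertices by level and direction, as in \citet{W06}. The pairing property in Step 2 is the one that characterizes unique sink orientations in \citet{SW01}.

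\begin{lemma}\label{lem:sub}
Let $\gamma>0$ and let $V\subset\R^n$ be a subspace of dimension $k\le(2q(1-q)-\gamma)n$. Then
\[
\PP(\text{some }v\in V\text{ has }\eps_iv_i>0\text{ for all }i)\le4k\exp(-\gamma^2n/8).
\]
\end{lemma}

\begin{proof}
The probability is affine in each $\PP(\eps_i=-1)$, so it is maximized at a point where each of these numbers is $q$ or $1-q$. After changing the signs of some coordinates of $V$, we may assume that all of them equal $q$. Write $\mu(\sigma)=\PP(\eps=\sigma)$.

Assume $k\ge1$, and let $V$ be the column space of an $n\times k$ matrix $U$. Say that a sign vector $\sigma$ is realized if $\sigma_iv_i>0$ for all $i$ and some $v\in V$. A realized vector stays realized under small perturbations of $U$. We may therefore assume that all square submatrices of $U$ are non-singular.

\emph{Step 1: from sign vectors to vertices.} Let $\sigma$ be realized, and let $d+1$ be the smallest number of initial columns whose span realizes it. The coefficient of column $d+1$ is then non-zero and can be scaled to some $\zeta\in\{-1,1\}$. Let $u_i\in\R^d$ contain the first $d$ entries of row $i$, and put $l_i(y)=u_i^\top y+\zeta U_{i,d+1}$.

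The polyhedron $P_\sigma=\{y\in\R^d:\sigma_il_i(y)\ge0\text{ for all }i\}$ is non-empty. It is also bounded. Otherwise some $y\ne0$ would satisfy $\sigma_iu_i^\top y\ge0$ for all $i$. At most $d-1$ of these would be equalities, with linearly independent $u_i$, so a perturbation of $y$ would make all of them strict. This contradicts the choice of $d$.

There are $2k$ pairs $(d,\zeta)$. We fix one and show that the sign vectors associated with it have total probability at most $2\exp(-\gamma^2n/8)$. Choose $b\in\R^d$ outside the span of any $d-1$ of the $u_i$. For each set $S$ of $d$ indices, define $y_S$ and $\alpha^S$ by
\[
l_i(y_S)=0\ \text{ for }i\in S,\qquad b=\sum_{i\in S}\alpha_i^Su_i .
\]
(If $d=0$, the only such set is the empty one.) Then $\alpha_i^S\ne0$ for $i\in S$, and $l_i(y_S)\ne0$ for $i\notin S$. Let $\sigma_i^S$ be the sign of $\alpha_i^S$ for $i\in S$ and the sign of $l_i(y_S)$ for $i\notin S$. The function $b^\top y$ attains its minimum over $P_\sigma$ at a vertex $y_S$, and the Kuhn--Tucker conditions there give $\sigma=\sigma^S$. It remains to bound $\sum_S\mu(\sigma^S)$.

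\emph{Step 2: a pairing property.} For $S\ne S'$, adding the expansions of $b^\top(y_{S'}-y_S)$ and $b^\top(y_S-y_{S'})$ gives
\[
0=\sum_{i\in S\setminus S'}\alpha_i^Sl_i(y_{S'})+\sum_{i\in S'\setminus S}\alpha_i^{S'}l_i(y_S).
\]
The term with index $i$ is non-zero and has sign $\sigma_i^S\sigma_i^{S'}$. Hence $\sigma^S$ and $\sigma^{S'}$ agree at some index of the symmetric difference of $S$ and $S'$, and disagree at another.

Let $\tau^S$ be $\sigma^S$ with the signs on $S$ reversed. The index of agreement shows that $\tau^S\ne\tau^{S'}$. Therefore
\begin{equation}\label{eq:tau}
\sum_S\mu(\tau^S)\le1 .
\end{equation}
To use the index of disagreement, label each $i$ by whether it lies in $S$ and by $\sigma_i^S$. Let $n_1,n_2,n_3,n_4$, which depend on $S$, count the labels $(\mathrm{in},-)$, $(\mathrm{out},+)$, $(\mathrm{out},-)$, $(\mathrm{in},+)$. For each $i$, toss two independent coins. The first selects $(\mathrm{in},-)$ with probability $x_1$ and $(\mathrm{out},+)$ otherwise. The second selects $(\mathrm{out},-)$ with probability $x_2$ and $(\mathrm{in},+)$ otherwise. At the index of disagreement, $S$ and $S'$ require opposite outcomes of the same coin. So at most one $S$ has all its labels selected, and
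\begin{equation}\label{eq:coins}
\sum_Sx_1^{n_1}(1-x_1)^{n_2}x_2^{n_3}(1-x_2)^{n_4}\le1\qquad\text{for all }x_1,x_2\in(0,1).
\end{equation}

\emph{Step 3: the estimate.} We have $\mu(\sigma^S)=q^{n_1+n_3}(1-q)^{n_2+n_4}$. In \eqref{eq:coins}, take
\[
x_j=\frac{q\exp(t_j)}{1-q+q\exp(t_j)},\qquad t_1=-\gamma(1-q),\quad t_2=\gamma q .
\]
By Hoeffding's lemma, $1-q+q\exp(t_j)\le\exp(qt_j+\gamma^2/8)$. It follows that
\[
\sum_S\mu(\sigma^S)\exp(-\gamma\Xi_S)\le\exp(\gamma^2n/8),\quad\text{where }\
\Xi_S=(1-q)^2n_1-q(1-q)(n_2+n_3)+q^2n_4 .
\]
Thus the sets with $\Xi_S\le-\gamma n/4$ contribute at most $\exp(-\gamma^2n/8)$ to $\sum_S\mu(\sigma^S)$.

Since $n_1+n_4=d$ and $n_2+n_3=n-d$,
\[
2\Xi_S=d-2q(1-q)n+(1-2q)(n_1-n_4)\le-\gamma n+(1-2q)(n_1-n_4).
\]
Each remaining set therefore has $(1-2q)(n_1-n_4)>\gamma n/2$. Using $\log((1-q)/q)\ge2(1-2q)$, we get
\[
\frac{\mu(\sigma^S)}{\mu(\tau^S)}=\Big(\frac q{1-q}\Big)^{n_1-n_4}\le\exp(-\gamma n).
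\]
By \eqref{eq:tau}, the remaining sets contribute at most $\exp(-\gamma n)\le\exp(-\gamma^2n/8)$.
\end{proof}

The next lemma is a version of the counting argument of \citet{MV03}. Let $\mathcal A$ be a subset of a translated lattice $\xi+2\mathbb Z^k$. Consider pairs $(I,h)$ with $I\subset\{1,\dots,k\}$ and $h_i\in\xi_i+1+2\mathbb Z$ for $i\in I$. Say that $\mathcal A$ \emph{shatters} $(I,h)$ if for every $\sigma\in\{-1,1\}^I$ some $f\in\mathcal A$ has $\sigma_i(f_i-h_i)\ge1$ for all $i\in I$.

\begin{lemma}\label{lem:count}
A finite non-empty set $\mathcal A\subset\xi+2\mathbb Z^k$ shatters at least $|\mathcal A|$ pairs, counting the empty pair. If it shatters $(I,h)$, then the projection of its convex hull on $I$ contains $h+[-1,1]^I$.
\end{lemma}

\begin{proof}
We use induction on $|\mathcal A|$. A single point shatters the empty pair. Otherwise, choose a coordinate $j$ and a level $h_j^*\in\xi_j+1+2\mathbb Z$ that split $\mathcal A$ into two non-empty parts. A pair shattered by either part is shattered by $\mathcal A$. A pair $(I,h)$ shattered by both parts has $j\notin I$, since otherwise $h_j$ would lie both above and below $h_j^*$. Appending $(j,h_j^*)$ to it gives a pair that is shattered by $\mathcal A$ and by neither part, and distinct pairs give distinct results. So the count for $\mathcal A$ is at least the sum of the counts for the parts.

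For the second claim, the support function of the projection at any $a\in\R^I$ is at least $a^\top h+\|a\|_1$, which is the support function of the cube.
\end{proof}

We now show that a convex symmetric set with no large cube among its projections lies close to a small number of subspaces, with almost no loss in dimension. We use the following consequence of Pisier's theorem on regular $M$-ellipsoids \citep[Chapter 7]{P89}.

\begin{quote}
For each $\delta>0$ there is $A=A(\delta)$ such that, for every $n$ and every symmetric convex body $K\subset\R^n$, some centered ellipsoid $\mathcal E$ has two properties: $K$ is covered by at most $\exp(\delta n)$ translates of $A\mathcal E$, and $\mathcal E$ is covered by at most $\exp(\delta n)$ translates of $AK$.
\end{quote}

\begin{lemma}\label{lem:approx}
For each $\delta\in(0,1)$ there is $H=H(\delta)$ with the following property. Let $1\le m\le n$, and let $K\subset\R^n$ be a non-empty compact convex symmetric set, none of whose projections on $m$ coordinates contains $[-1,1]^m$. Then there are at most $\exp(\delta n)$ subspaces, each of dimension at most $m+\delta n+1$, such that every point of $K$ is within Euclidean distance $H\sqrt n$ of one of them.
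\end{lemma}

\begin{proof}
By compactness, adding a small ball to $K$ preserves the hypothesis, so we may assume that $K$ is a body. Take $A$ and $\mathcal E$ as above and put $L=36^{1/\delta}$. Let $V$ be the span of the semi-axes of $\mathcal E$ of length at least $AL\sqrt n$, and let $k=\dim V$. Then $\mathcal E\subset V+AL\sqrt nB_2$. Hence $K$ is covered by at most $\exp(\delta n)$ sets of the form $x+V+A^2L\sqrt nB_2$. We take the subspaces $V+\R x$ and $H=A^2L$. It remains to prove that $k\le m+\delta n$, and for this we may assume $k>m$.

Let $O=V\cap L\sqrt nB_2$. This ball contains a cube of side $2L$, so its $k$-dimensional volume is at least $(2L)^k$. Since $AO\subset\mathcal E$, at most $\exp(\delta n)$ translates of $K$ cover $O$. One of them meets $O$ in a convex set $O'$ of volume at least $\exp(-\delta n)(2L)^k$. The set $(O'-O')/2$ lies in $K\cap O$, and by the Brunn--Minkowski inequality its volume is at least that of $O'$.

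By the Cauchy--Binet formula, the squared $k\times k$ minors of an orthonormal basis of $V$ sum to one. So projection on some set of $k$ coordinates multiplies volumes in $V$ by at least $2^{-n}$. The image of $K\cap O$ under this projection has volume at least $6^{-n}(2L)^k$. Averaging over $\xi$, we find a translated lattice $\xi+2\mathbb Z^k$ that meets the image in a set $\mathcal A$ with
\[
|\mathcal A|\ge6^{-n}L^k .
\]

Suppose that $\mathcal A$ shatters $(I,h)$. By Lemma \ref{lem:count}, the projection of $K\cap O$ on $I$ contains $h+[-1,1]^I$. By symmetry and convexity it contains $[-1,1]^I$, so $j=|I|<m$. For a given $I$, the cubes $h+[-1,1]^I$ have disjoint interiors. They lie in the Euclidean ball of radius $L\sqrt n$, and hence in the $\ell_1$ ball of radius $Ln$, whose volume is $(2Ln)^j/j!\le3^n(2L)^j$. There are therefore at most $3^nL^m$ of them. Summing over $I$, Lemma \ref{lem:count} gives $|\mathcal A|\le6^nL^m$. Thus $L^{k-m}\le36^n$, that is, $k\le m+\delta n$.
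\end{proof}

\begin{lemma}\label{lem:margin}
Let $0<\kappa<2q(1-q)$ and $m=\lceil\kappa n\rceil$. There are $\delta,c,C_0,C_1>0$, depending only on $q$ and $\kappa$, with the following property. Let $t>0$ and let $K\subset\R^n$ be a convex symmetric set, none of whose projections on $m$ coordinates contains $[-t,t]^m$. Then, with probability at least $1-C_0\exp(-cn)$,
\[
|\{i:\eps_if_i\le C_1t\}|>\delta n\quad\text{for every }f\in K .
\]
\end{lemma}

\begin{proof}
By scaling, let $t=1$. Put $\gamma=(2q(1-q)-\kappa)/2$. Choose $\delta\in(0,\gamma/4]$ with $\delta+\mathfrak h(2\delta)\le\gamma^2/32$, where $\mathfrak h$ is the binary entropy in natural logarithms. Let $H=H(\delta)$ be as in Lemma \ref{lem:approx} and put $C_1=H/\sqrt\delta$. By enlarging $C_0$, we may assume $n\ge4/\gamma$.

Call a sign vector bad if the conclusion fails for it, and choose one violating $f\in K$ for each bad vector. Replacing $K$ by the symmetric convex hull of these finitely many points, we may assume that $K$ is compact and apply Lemma \ref{lem:approx}.

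Let $\sigma$ be bad, with violating point $f$. One of the subspaces contains a point $v$ with $\|f-v\|_2\le H\sqrt n$. At most $\delta n$ indices have $\sigma_if_i\le C_1$, and at most $\delta n$ have $|f_i-v_i|\ge C_1$. Hence $\sigma_iv_i>0$ on some set $J$ of size $n'=n-\lfloor2\delta n\rfloor\ge n/2$.

For each such $J$, the projection on $J$ of each subspace has dimension at most
\[
\kappa n+\delta n+2\le(\kappa+\gamma-\delta)n\le(\kappa+\gamma)n'=(2q(1-q)-\gamma)n',
\]
where the second inequality uses $\kappa+\gamma\le1/2$. There are at most $\exp(\delta n)$ subspaces and at most $\exp(\mathfrak h(2\delta)n)$ sets $J$, and neither collection depends on $\eps$. By Lemma \ref{lem:sub} and a union bound,
\[
\PP(\eps\text{ is bad})\le4n\exp\big(\delta n+\mathfrak h(2\delta)n-\gamma^2n/16\big)\le4n\exp(-\gamma^2n/32).
\]
The claim follows with $c=\gamma^2/64$.
\end{proof}

\end{document}
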